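# From $h$ to $h/R^2$: What a Clipped Trust Ratio Can Gain over Muon under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

OrScale rescales each layer's Muon step by a clipped trust ratio. Its convergence bound worsens as the clip ratio $R=r_{\max}/r_{\min}$ grows, and its argument for a gain concerns a single step. We determine, up to logarithms, what such multipliers can gain over a whole run.

Consider a smooth loss on $h$ identically shaped rectangular layers with isotropic Gaussian gradient noise. The goal is to bring every layer's gradient below a fixed small tolerance. We construct convex losses on sufficiently wide layers for which every choice of clipped multipliers needs $\Omega(1+h/R^2)$ steps. This allows any learning-rate schedule, momentum, weight decay, and even knowledge of future noise. Conversely, tuned OrScale without momentum or decay, started at bounded total weight norm and bounded loss gap, needs only $\widetilde O(1+h/R^2)$ steps, with no convexity assumption. In this setting Muon needs order $h$ steps, while OrScale with $R=\sqrt h$ needs polylogarithmically many. For convex losses with dominant noise and small initialization, using the running maximum of the weight norm matches the lower bound in all parameters, up to logarithms.

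## 1 Introduction

Muon moves each weight matrix along the polar factor of its momentum (Jordan et al., 2024). Layers of the same shape therefore move equally far at each step, whether their gradients contain signal or only noise. OrScale (Lou and You, 2026) multiplies each step by a clipped, LARS-style ratio whose numerator is the layer's weight norm. Its largest reported improvement is on a mixture-of-experts model, which has very many weight matrices.

The accompanying theory does not decide whether this ratio can shorten training. Its convergence theorem treats the multipliers as adversarial, so the best guarantee is at $R=1$, which is Muon. Its headroom theorem optimizes a one-step bound using gradient norms and smoothness constants, neither of which OrScale reads. How many steps can a clipped multiplier save, and can the weight norm find that saving?

Under Gaussian noise the two questions have matching answers. A useful layer can advance only if the other layers take steps at least $1/R$ times as long, and their accumulated noise can cancel its progress. This gives the lower bound. Noise also makes the *mean* polar factor sensitive to the size of the gradient. The weight norm compounds this mean, so layers with persistent signal acquire large multipliers. This gives the upper bound. Neither argument uses architectural differences between layers.

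**Contributions.** All results concern smooth losses, exact polar factors, and $h$ layers of shape $p\times n$ with $n\ge4p\ge8$.

- **A lower bound for all clipped multipliers.** With Gaussian noise and sufficiently large $n$, fixed accuracy in every layer requires $\Omega(1+h/R^2)$ steps, even for multipliers chosen with knowledge of the loss and all the noise (Theorem 1).
- **A matching guarantee for OrScale's own ratio.** Tuned OrScale, without momentum or decay and with bounded total initial norm, attains this order up to logarithms on coupled nonconvex losses (Theorem 2). With added Gaussian noise, its polylogarithmic guarantee at $R=\sqrt h$ extends to arbitrary unbiased gradient noise of bounded variance (Corollary 2).
- **The full convex trade-off.** With dominant Gaussian noise and small initialization, a running-maximum numerator is optimal among clipped multipliers, up to logarithms, in all parameters (Theorem 3).

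## 2 Background and positioning

**Trust ratios.** Steps proportional to a possibly clipped weight norm come from LARS and LAMB (You et al., 2017, 2020). In our setting, Theorem 1 of Lou and You uses $O(R^4hL\Delta\sigma^2/\epsilon^4)$ stochastic gradients to make $(hp)^{-1/2}\sum_\ell\|\nabla_\ell f\|_*$ at most $\epsilon$ in expectation. We use a different criterion, $\max_\ell\|\nabla_\ell f\|_F\le\epsilon$, whose per-layer tolerance does not change with $h$.

We do not use their one-step gain bound (their Theorem 3), which needs further hypotheses. Take two layers whose gradient nuclear norms and smoothness weights are both $(1,4)$, with unit multipliers and no decay. Both of its statistical conditions hold, and it asserts a gain of at least $10/9$, although the gain is exactly one.

**Multiplicative updates and sparsity.** Logarithmic dependence on the number of irrelevant features is classical for multiplicative updates and mirror descent (Nemirovski and Yudin, 1983; Littlestone, 1988; Kivinen and Warmuth, 1997). Rotation-invariant learners can need linearly many samples (Ng, 2004). Reparameterized gradient descent also adapts to sparsity (Vaškevičius et al., 2019).

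The closest result to our upper bounds is that of Li et al. (2023), who recover group-sparse signals with a weight-normalized reparameterization. They treat least squares with block-incoherent designs. Theorem 2 treats the trust ratio itself and assumes no convexity, sparsity, or incoherence.

**Positioning within Muon theory.** Gluon chooses layer-wise steps from smoothness constants (Riabinin et al., 2025), and Demidovich et al. (2026) study distance-aware step scaling. Recent lower bounds concern oracle complexity in matrix geometries (Zhang and Lin, 2026; Hübler et al., 2026) or separate Muon from SGD (Tao et al., 2026). We know of no earlier matching bounds in the layer count and clip ratio.

**Borrowed tools.** Xie (2026) computes the linear response of the Gaussian-smoothed polar factor. Lemma 1 adds remainder bounds uniform in $n$ at fixed total noise. Our change of coordinates is a radial relative of the hypentropy map of Ghai et al. (2020). We also use the "improve or localize" idea of Jin et al. (2018). The running maximum comes from DoG and its layer-wise variant (Ivgi et al., 2023).

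## 3 Deriving what the trust ratio measures

**Notation.** The iterate is $W_t=(W_{\ell,t})_{\ell\le h}$, with $h\ge2$, $W_{\ell,t}\in\mathbb R^{p\times n}$, and $n\ge4p\ge8$. Unmarked norms are Frobenius norms, of one layer or of all layers together. Put $q(G)=\operatorname{Ortho}(G)/\sqrt p$, where $\operatorname{Ortho}(G)$ is a polar factor with orthonormal rows, so that $\|q(G)\|=1$. Write $\Lambda=1+\ln R$. The letter $C$ denotes absolute constants, and tildes hide polylogarithmic factors in $h$ and $R$.

We assume:

- **(A1)** $\nabla f$ is $L$-Lipschitz and $f(W_0)-f^*\le\Delta$, where $f^*=\inf f$.
- **(A2)** $G_{\ell,t}=\nabla_\ell f(W_t)+\xi_{\ell,t}+\zeta_{\ell,t}$. Given the past, $\zeta_{\ell,t}$ has mean zero and $\mathbb E\|\zeta_{\ell,t}\|^2\le v$. The entries of $\xi_t$ are independent $N(0,\sigma^2/(pn))$ variables, independent of the past and of $\zeta_t$.

Pure Gaussian noise is the case $v=0$. Set $\sigma_0=\sigma/(1250\sqrt p)$.

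### 3.1 The updates

**Definition 1 ($R$-clipped run).** Fix $\mu\in[0,1)$ and $M_{\ell,-1}=0$. An $R$-clipped run satisfies
$$
M_{\ell,t}=\mu M_{\ell,t-1}+G_{\ell,t},\qquad q_{\ell,t}=q(\mu M_{\ell,t}+G_{\ell,t}),
$$
$$
W_{\ell,t+1}=(1-\beta_{\ell,t})W_{\ell,t}-\gamma_{\ell,t}q_{\ell,t},\qquad 0\le\gamma_{\ell',t}\le R\gamma_{\ell,t}\quad\text{for all }\ell,\ell'.
$$
The decay factors $\beta_{\ell,t}\in[0,1]$ are either common to all layers throughout the run (decoupled) or equal to $\lambda\gamma_{\ell,t}$ for a constant $\lambda$ (coupled). The choices may depend on $f$ and on all past and future noise.

This includes Muon ($R=1$) and OrScale ($R=r_{\max}/r_{\min}$). Our main upper bound uses $\mu=0$ and
$$
W_{\ell,t+1}=W_{\ell,t}-\eta\rho_{\ell,t}q_{\ell,t},\qquad \rho_{\ell,t}=\rho(\|W_{\ell,t}\|),\qquad \rho(x)=\operatorname{clip}(x,b,B),\quad B=Rb. \tag{1}
$$

This is OrScale with no momentum, decay, or numerical floor. Indeed, its calibrated ratio is then $\|W_{\ell,t}\|/\|W_{\ell,0}\|$. If all layers start at norm $\alpha>0$, take $r_{\min}=b/\alpha$ and $r_{\max}=B/\alpha$, and absorb constants into the learning rate. With calibration off, OrScale has the form (1) for any initialization.

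### 3.2 Mean response and logarithmic coordinates

Let $V(g)=\mathbb E\,q(g+\xi)$ for one layer's Gaussian noise $\xi$. The first lemma shows that $V$ retains the size of small gradients.

**Lemma 1 (Mean response).** There is $\bar\sigma\in[\sigma,8\sigma]$ such that:

1. $V(0)=0$, $V$ is $16/\sigma$-Lipschitz, and $\langle g,V(g)\rangle\ge\frac\sigma{16}\|V(g)\|^2$.
2. $\|V(g+E)-V(g)-DV(g)E\|\le\|E\|^2/(8\sigma\sigma_0)$, and $\|\bar\sigma V(g)-g\|\le\|g\|^2/\sigma_0$.
3. If $0<\epsilon\le\sigma_0/2$ and $\|g\|\ge\epsilon$, then $\|V(g)\|\ge\epsilon/(16\sigma)$.

A descent argument alone weights each gradient by $\rho_{\ell,t}$, so it can overlook a large gradient in a small layer. To detect that gradient, define
$$
\phi(x)=\int_0^x\frac{ds}{\rho(s)},\qquad Y(X)=\phi(\|X\|)\frac{X}{\|X\|},\qquad Y(0)=0.
$$

**Lemma 2 (Logarithmic coordinates).** For every layer matrix $X$, we have $\|Y(X)-X/B\|\le\ln R$. There is a symmetric operator $A(X)$ with $I\preceq A(X)\preceq\Lambda I$ such that, for $\eta\le1/2$ and $\|q\|=1$,
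$$
\big\|Y\big(X-\eta\rho(\|X\|)q\big)-Y(X)+\eta A(X)q\big\|\le8\Lambda\eta^2.
$$

In these coordinates the factor $R$ between small and large steps becomes a factor $\Lambda$.

## 4 Convergence theory

Appendix A contains all proofs. Write $K=L\Delta/\epsilon^2$.

**Theorem 1 (Lower bound for every clipped multiplier).** Let $v=0$, $K\ge32$, and
$$
1\le T\le10^{-4}\,\frac{\sigma^2}{\epsilon^2}\max\left\{1,\ \min\left\{\frac hR,\frac{Kh}{R^2}\right\}\right\}.
$$
For all sufficiently large $n$ and every $W_0$, there is a convex $f$ satisfying (A1) with the following properties. It has a minimizer with just one nonzero layer, of norm $\Delta/(2\epsilon)$. With probability at least $0.99$, simultaneously for all $R$-clipped runs, every $X\in\operatorname{conv}\{W_0,\dots,W_T\}$ satisfies
$$
\|\nabla_1f(X)\|\ge2\epsilon,\qquad f(X)-f^*\ge5\Delta/8.
$$

**Theorem 2 (Rate of the weight-norm ratio).** Assume (A1), (A2), $K\ge32$, and $\epsilon\le\sigma_0/2$. Put
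$$
\mathcal M=K\left[\Lambda^2\frac h{R^2}+\Lambda^8K\left(K+\frac{L\|W_0\|^2}{\Delta}+\ln h\right)\right].
$$
There are $\eta$, $B$, a horizon $T\le C\mathcal M\sigma^2/\epsilon^2$, and equally spaced checkpoints, all depending only on $L,\Delta,\sigma,\epsilon,h,R,\|W_0\|$, such that the following holds. If $v\sqrt T\le\sigma\sigma_0$, a uniformly chosen checkpoint $W_s$ of (1) satisfies
$$
\max_\ell\|\nabla_\ell f(W_s)\|\le\epsilon
$$
with probability at least $4/5$.

The hyperparameters are shared by all layers and contain no information about which layers matter. Comparing the two theorems gives the main conclusion.

**Corollary 1 (The value of a clip ratio).** Let $v=0$, $K\ge32$, and $\epsilon\le\sigma_0/2$. Consider the number of steps the best $R$-clipped method needs to reach $\max_\ell\|\nabla_\ell f\|\le\epsilon$ with probability $3/4$, in the worst case over losses and widths.

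1. If $R\ge K$ and $h/R^2\ge K(K+L\|W_0\|^2/\Delta)$, this number is
$$\widetilde\Theta\left(\frac{L\Delta\sigma^2}{\epsilon^4}\cdot\frac h{R^2}\right).$$
2. If $L,\Delta,\sigma,\epsilon$ and a bound on $\|W_0\|$ are fixed, it is $\widetilde\Theta(1+h/R^2)$ for all $h$ and $R$.

Update (1) attains both bounds.

**Relation to one-step headroom.** With equal smoothness constants and one nonzero layer gradient, the best clipped value of Lou and You's gain $\kappa_{\rm eff}$ is $hR^2/(R^2+h-1)$. By part 2, this is also the improvement in worst-case complexity at fixed accuracy, up to logarithms. OrScale obtains it without reading any gradient norm.

The Gaussian component can also be supplied by the optimizer.

**Corollary 2 (Arbitrary gradient noise).** Assume (A1), $K\ge32$, and conditionally unbiased gradients with variance at most $v$ per layer. Add Gaussian noise with $\sigma=C\sqrt p\,(\epsilon+v\sqrt{\mathcal M}/\epsilon)$ before orthogonalizing. Then the conclusion of Theorem 2 holds after $O\big(p\mathcal M(1+v^2\mathcal M/\epsilon^4)\big)$ steps. For $R=\sqrt h$ and the other parameters fixed, this is polylogarithmic in $h$.

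Indeed, for large $C$ this $\sigma$ satisfies both $\epsilon\le\sigma_0/2$ and $v\sqrt T\le\sigma\sigma_0$.

For convex losses we can also close the gap in the accuracy dependence. Replace the multiplier in (1) by
$$
\rho_{\ell,t}=\rho\Big(\max_{s\le t}\|W_{\ell,s}\|\Big). \tag{2}
$$

**Theorem 3 (Convex trade-off).** Let $f$ be convex with $L$-Lipschitz gradient and a minimizer $\theta$ satisfying $\sum_\ell\|\theta_\ell\|\le D$. Assume (A2) with $v=0$ and $\sigma_0\ge52LD$, and let
$$
T\ge C\ln(2h)\,\frac{\sigma^2D^2}{\delta^2}\left(\Lambda^2+\min\left\{\frac hR,\ \frac{LD^2}{\delta}\frac h{R^2}\right\}\right).
$$
There are $\eta,B$, depending on $f$ only through $D$, such that rule (2), started with all $\|W_{\ell,0}\|\le b$, gives $f(\frac1T\sum_{t<T}W_t)-f^*\le\delta$ with probability at least $3/4$.

For $\delta\le LD^2/16$, Theorem 1 with $\Delta=2\delta$ and $\epsilon=\delta/D$ matches this on wide layers, up to a factor $O(\Lambda^2\ln 2h)$. Up to logarithms, the optimal gain over Muon in this setting is therefore
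$$
\min\left\{h,\ \max\left\{R,\ \frac{\delta R^2}{LD^2}\right\}\right\}.
$$

## 5 Discussion and conclusion

In the model studied here, a trust ratio can reduce Muon's worst-case step count from linear to polylogarithmic in the number of layers. The source of the gain is uneven signal across otherwise identical layers. At fixed accuracy the clip limits this gain to order $R^2$, so the full improvement requires a clip ratio that grows with the model.

**Limitations.** The upper bounds use tuned hyperparameters, no momentum or decay, and a Gaussian noise component. They do not establish zero-sweep transfer or explain any particular experiment. Theorem 2 loses its polylogarithmic form when $\|W_0\|^2$ grows linearly in $h$, although using $\|W_{\ell,t}-W_{\ell,0}\|$ as the numerator removes that term by translation. We do not claim that its accuracy dependence is sharp outside Corollary 1(1). Theorem 1 needs a width that depends on the other parameters. No constants have been optimized.

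## Appendix A: Proofs

We use two published tail bounds.

- **(F1)** A standard Gaussian $p\times(p+j)$ matrix $\Omega$, with $p\ge2$ and $j\ge4$, satisfies $\Pr\big(\|\Omega^\dagger\|_{\rm op}\ge x\,\mathrm e\sqrt{p+j}/(j+1)\big)\le x^{-j}$ for $x\ge1$ (Halko et al., 2011, Proposition 10.4).
- **(F2)** A Euclidean martingale $Z$ starting at zero, with increments of norm at most $a$, satisfies $\Pr(\|Z_m\|\ge x)\le2\exp(-x^2/(2ma^2))$ (Pinelis, 1994, Theorem 3.5).

### A.1 Proof of Lemma 1

**Step 1 (derivatives of the polar factor).** Let $G$ have smallest singular value $s>0$. For $x>0$ put
$$
S=(GG^\top+x^2I)^{-1},\qquad F=SG,\qquad \Pi=I-G^\top SG=x^2(G^\top G+x^2I)^{-1}.
$$
The singular value decomposition gives $\operatorname{Ortho}(G)=\frac2\pi\int_0^\infty F\,dx$. With $a=(s^2+x^2)^{-1/2}$, the operator norms of $S,F,\Pi$ are at most $a^2,a,1$. Their derivatives in a unit direction $E$ are
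$$
S'=-SEF^\top-FE^\top S,\qquad F'=SE\Pi-FE^\top F,\qquad \Pi'=-\Pi E^\top F-F^\top E\Pi.
$$
Thus $\|S'\|\le2a^3$, $\|F'\|\le2a^2$, and $\|\Pi'\|\le2a$. Differentiating $F'$ gives $\|F''\|\le8a^3$. After integration, the first two directional derivatives of $\operatorname{Ortho}$ are bounded by $2/s$ and $16/(\pi s^2)$.

**Step 2 (averaging).** For fixed $g$, rotate columns so that $g$ occupies the first $p$. The other $n-p$ columns of $g+\xi$ are pure noise, and their smallest singular value is a lower bound for $s(g+\xi)$. Integrating (F1) with $j=n-2p\ge n/2$ gives
$$
\mathbb E\,s(g+\xi)^{-2}\le\frac{pn}{\sigma^2}\cdot\frac{8\mathrm e^2}{n}\le\frac{60p}{\sigma^2}.
$$
Likewise, along any fixed line $g+xE$ there are $n-2p$ pure-noise columns, so almost surely the whole perturbed line has full row rank.

Apply Taylor's formula with integral remainder pathwise and take expectations. This bounds the Lipschitz constant of $V$ by $2\sqrt{60}/\sigma\le16/\sigma$. It bounds the second-order remainder by $153\sqrt p\,\|E\|^2/\sigma^2\le\|E\|^2/(8\sigma\sigma_0)$.

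**Step 3 (the origin).** Symmetry gives $V(0)=0$. Differentiating the Gaussian density gives $DV(0)E=\frac{pn}{\sigma^2}\mathbb E[q(\xi)\langle\xi,E\rangle]$. Invariance under signed row and column permutations then gives $DV(0)=I/\bar\sigma$, where
$$
1/\bar\sigma=\mathbb E\langle q(\xi),\xi\rangle/\sigma^2.
$$
Since $\sqrt p\,s(\xi)\le\langle q(\xi),\xi\rangle\le\|\xi\|$, Jensen's inequality and Step 2 give $\sigma\le\bar\sigma\le8\sigma$. Part 2 follows.

**Step 4 (convexity).** The map $V$ is the gradient of the convex function $\mathbb E\|g+\xi\|_*/\sqrt p$. Co-coercivity of Lipschitz gradients of convex functions completes part 1. For part 3 put $u=g/\|g\|$. Monotonicity and part 2 give
$$
\langle u,V(g)\rangle\ge\langle u,V(\epsilon u)\rangle\ge(\epsilon-\epsilon^2/\sigma_0)/\bar\sigma\ge\epsilon/(16\sigma).\qquad\blacksquare
$$

### A.2 Proof of Lemma 2

The function $\phi(x)-x/B$ increases from $0$ to $\ln R$ on $[0,B]$ and is constant afterwards. This proves the first claim.

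With $x=\|X\|$, $u=X/x$, and $\chi=\phi(x)/x$,
$$
DY(X)=\rho(x)^{-1}u\otimes u+\chi\,(I-u\otimes u).
$$
On $(0,b]$, $[b,B]$, and $[B,\infty)$, the product $\rho\chi$ equals $1$, $1+\ln(x/b)$, and $1+(B/x)\ln R$, respectively. Hence $A=\rho\,DY$ lies between $I$ and $\Lambda I$.

The Jacobian $DY$ is continuous, and constant for $x<b$. For $x>b$ with $x\ne B$, we have $x\ge\rho$, and so
$$
|(1/\rho)'|\le\rho^{-2},\qquad |\chi'|=(\chi-1/\rho)/x\le\Lambda\rho^{-2}.
$$
The derivative of $u$ in a unit direction has norm at most $1/x$. The derivative of $DY$ therefore has norm at most $(1+3\Lambda)\rho^{-2}\le4\Lambda\rho^{-2}$. Along a step of length $\eta\rho(x)$, the value of $\rho$ stays at least $\rho(x)/2$. Taylor's formula gives the remainder $8\Lambda\eta^2$. $\blacksquare$

### A.3 Proof of Theorem 1

**Step 1 (parameters).** If $T\le10^{-4}\sigma^2/\epsilon^2$, set $\mathcal I=\{1\}$ and $R'=1$. Otherwise set $\mathcal I=\{2,\dots,h\}$ and $R'=R$. Put
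$$
k=|\mathcal I|,\qquad \nu=\min\left\{\sqrt{\frac{L\Delta}{8k}},\ \frac{\sigma}{16\sqrt T}\right\}.
$$
Let $\bar g_\ell=2\nu$ for $\ell\in\mathcal I$, and let $\bar g_1=2\epsilon$ if $1\notin\mathcal I$. We claim that
$$
\frac{k\nu}{2R'\sqrt T}\ge\frac{6\epsilon\bar g_1}{\sigma}. \tag{3}
$$
In the first case $\sigma/\sqrt T\ge100\epsilon$, which gives (3). Together with $K\ge32$, it also gives $\nu\ge2\epsilon$. In the second case, (3) amounts to
$$
T\le\frac{k\sigma^2}{384R\epsilon^2}\quad\text{and}\quad T\le\frac{kK\sigma^2}{4608R^2\epsilon^2}.
$$
Both hold because $k\ge h/2$.

**Step 2 (the loss).** Choose a unit matrix $e\perp W_{1,0}$. Let $P_\ell$ project onto the orthogonal complement of $\operatorname{span}\{e,W_{\ell,0}\}$. The Huber function
$$
H(Z)=\max_{\|U\|\le\nu}\{\langle U,Z\rangle-\|U\|^2/L\}
$$
is convex, $\nu$-Lipschitz, and $L/2$-smooth, with $H(0)=0$. Define
$$
z(X)=\Delta-2\epsilon\langle e,X_1\rangle+\sum_{\ell\in\mathcal I}H(P_\ell X_\ell),\qquad f=\varphi\circ z,
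$$
where $\varphi(0)=0$ and $\varphi'(z)=\operatorname{clip}(2z/\Delta,0,1)$.

Then $f$ is convex and nonnegative. Since $\|\nabla z\|^2\le4\epsilon^2+k\nu^2\le L\Delta/4$, its gradient has Lipschitz constant at most $L/2+(2/\Delta)(L\Delta/4)=L$. Also $f(W_0)=3\Delta/4$, and $f$ vanishes at $(\frac{\Delta}{2\epsilon}e,0,\dots,0)$. Finally, $\|\nabla_\ell f\|\le\bar g_\ell$ everywhere for $\ell\in\mathcal I\cup\{1\}$.

**Step 3 (an event depending only on the noise).** The matrix being orthogonalized is $\sum_{j\le t}w_jG_{\ell,t-j}$, where $w_0=1+\mu$ and $w_j=\mu^{j+1}$ for $j\ge1$. For $t<T$ put
$$
\omega_t=\frac{\sum_{j\le t}w_j}{(\sum_{j\le t}w_j^2)^{1/2}}\in[1,\sqrt T],\qquad
\Xi_{\ell,t}=\frac{\sum_{j\le t}w_j\xi_{\ell,t-j}}{\sigma(\sum_{j\le t}w_j^2)^{1/2}}.
$$
The sequence $\omega_t$ is nondecreasing. Indeed, append a smallest weight $x$ to a list with sum $a$ and sum of squares $Q$. Then $Q\ge ax$, so $(a+x)^2Q\ge a^2(Q+x^2)$.

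Let $u_\ell$ be the unit matrix in the direction $P_\ell\sum_{t<T}\xi_{\ell,t}$. As $n\to\infty$, the law of large numbers gives $\xi_{\ell,s}\xi_{\ell,t}^\top\to(\sigma^2/p)\mathbf 1_{s=t}I$. Also $\mathbb E\|(I-P_\ell)\xi_{\ell,t}\|^2\le2\sigma^2/(pn)$. Consequently, in probability,
$$
\|q(\Xi_{\ell,t})-\Xi_{\ell,t}\|\to0,\qquad \langle e,\Xi_{1,t}\rangle\to0,\qquad \langle u_\ell,\Xi_{\ell,t}\rangle\to\omega_t/\sqrt T.
$$
These limits are uniform in $W_0$. They hold simultaneously for all $\mu$, because $\sigma\Xi_{\ell,t}$ combines at most $T$ noise matrices with a unit coefficient vector.

For any run and $\ell\in\mathcal I\cup\{1\}$, we have $q_{\ell,t}=q(\Xi_{\ell,t}+E)$ with $\|E\|\le\bar g_\ell\omega_t/\sigma$. The matrix $q(G)$ is a nearest point to $G$ in $\{U:UU^\top=I/p\}$. The triangle inequality therefore gives
$$
\|q(\Xi+E)-\Xi\|\le2\|E\|+\|q(\Xi)-\Xi\|.
$$
Recall that $\bar g_\ell\le\sigma/(8\sqrt T)$ on $\mathcal I$. For large $n$, with probability at least $0.99$, all runs thus satisfy
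$$
\langle u_\ell,q_{\ell,t}\rangle\ge\frac{\omega_t}{2\sqrt T}\quad(\ell\in\mathcal I),\qquad -\langle e,q_{1,t}\rangle\le\frac{3\bar g_1\omega_t}{\sigma}. \tag{4}
$$

**Step 4 (the clip ties the layers together).** Define $S_{\ell,0}=0$ and $S_{\ell,t+1}=(1-\beta_{\ell,t})S_{\ell,t}+\gamma_{\ell,t}\omega_t$. Since $u_\ell\perp W_{\ell,0}$ and $e\perp W_{1,0}$, induction using (4) gives
$$
-\langle u_\ell,W_{\ell,t}\rangle\ge\frac{S_{\ell,t}}{2\sqrt T}\quad(\ell\in\mathcal I),\qquad \langle e,W_{1,t}\rangle\le\frac{3\bar g_1S_{1,t}}\sigma. \tag{5}
$$

We claim that $S_{1,t}\le RS_{\ell,t}$. For decoupled decay this is immediate by induction.

For coupled decay with $\lambda>0$, the number $\lambda S_{\ell,t+1}$ is a convex combination of $\lambda S_{\ell,t}$ and $\omega_t$. As $\omega_t$ is nondecreasing, $\lambda S_{\ell,t}\le\lambda S_{\ell,t+1}\le\omega_t$ for every layer. If $\lambda RS_{\ell,t}\ge\omega_t$, the claim at $t+1$ follows directly. Otherwise the induction hypothesis gives
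$$
S_{1,t+1}\le RS_{\ell,t}+\gamma_{1,t}(\omega_t-\lambda RS_{\ell,t})
\le RS_{\ell,t}+R\gamma_{\ell,t}(\omega_t-\lambda S_{\ell,t})=RS_{\ell,t+1}.
$$
Thus $S_{\ell,t}\ge S_{1,t}/R'$ for $\ell\in\mathcal I$ in both cases of Step 1.

**Step 5 (a half-space that no run leaves).** Taking $U=-\nu u_\ell$ in the definition of $H$ gives the affine minorant
$$
z(X)\ge\frac{7\Delta}8-2\epsilon\langle e,X_1\rangle-\nu\sum_{\ell\in\mathcal I}\langle u_\ell,X_\ell\rangle.
$$
By (3), (5), and Step 4, the right side is at least $7\Delta/8$ at every iterate, and hence on their convex hull. There $f\ge5\Delta/8$ and $\langle\nabla_1f,e\rangle=-2\epsilon$. $\blacksquare$

### A.4 Proof of Theorem 2

**Step 1 (parameters).** Set
$$
\tau=\frac{256\Lambda\sigma}{\epsilon},\qquad B=\frac{\sigma}{16\Lambda L\tau}=\frac{\epsilon}{2^{12}\Lambda^2L},\qquad J=\left\lceil\frac{250\Delta}{L\Lambda^2B^2}\right\rceil,
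$$
$$
\Gamma=32J+\frac{4L(hb^2+\|W_0\|^2)}\Delta+\ln(20h),\qquad N=\lceil J\tau^2\Gamma\rceil,\qquad \eta=\frac\tau N.
$$
Run $J\ge8$ epochs of $N$ steps, and take the epoch starts as checkpoints. Then $T=JN$ satisfies $\eta^2T\le1/\Gamma$. Since $J=O(\Lambda^2K)$, we also have $T\le2J^2\tau^2\Gamma\le C\mathcal M\sigma^2/\epsilon^2$.

Write $V_{\ell,t}=V(\nabla_\ell f(W_t))$. Apply Lemma 1(2) with $E=\zeta_{\ell,t}$ and take conditional expectations. The linear term vanishes, so
$$
q_{\ell,t}=V_{\ell,t}+E_{\ell,t}+Z_{\ell,t},\qquad \|E_{\ell,t}\|\le\frac{v}{8\sigma\sigma_0}\le\frac1{8\sqrt T}. \tag{6}
$$
Here $E_{\ell,t}$ is a predictable bias. The term $Z_{\ell,t}$ is a martingale difference with norm at most $2$ and conditional second moment at most $1$.

**Step 2 (descent).** Define the finite quantities
$$
\mathcal D=\eta\sum_{t<T}\sum_\ell\mathbb E\,\rho_{\ell,t}\|V_{\ell,t}\|^2,\qquad
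\mathcal N=\eta^2\sum_{t<T}\sum_\ell\mathbb E\,\rho_{\ell,t}^2,\qquad
F=\max_{t\le T}\mathbb E[f(W_t)-f^*].
$$
Sum the smoothness inequality up to any time $t$. By Cauchy–Schwarz and $\|\nabla f\|^2\le2L(f-f^*)$, the bias contributes at most $\sqrt{L\mathcal NF/32}\le(F+L\mathcal N)/2$. The second-order terms contribute at most $L\mathcal N/2$.

Let $\mathcal D_t$ be the part of $\mathcal D$ before time $t$. Lemma 1(1) gives
$$
\mathbb E[f(W_t)-f^*]+\frac\sigma{16}\mathcal D_t\le\Delta+L\mathcal N+F/2.
$$
Maximizing over $t$ gives $F\le2(\Delta+L\mathcal N)$. Taking $t=T$ then gives
$$
\tau B\mathcal D\le2(\Delta/L+\mathcal N). \tag{7}
$$

**Step 3 (the multipliers inject little noise).** Consider $m$ consecutive steps starting at $s$, and let $\mathcal D',\mathcal N'$ be their contributions to $\mathcal D,\mathcal N$. Split the displacement according to (6). The expected maximal squared norms of its three parts are at most $m\eta B\mathcal D'$, $\mathcal N'/64$, and $4\mathcal N'$. The first two bounds follow from Cauchy–Schwarz and $\rho\le B$, and the third from Doob's inequality. Hence
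$$
\mathbb E\max_{s\le t\le s+m}\|W_t-W_s\|^2\le3m\eta B\mathcal D'+13\mathcal N'. \tag{8}
$$

The weight-norm rule gives $\sum_\ell\rho_{\ell,t}^2\le hb^2+\|W_t\|^2$. Apply (8) to the whole run, and use (7) and $J\ge8$:
$$
\mathcal N\le\frac1\Gamma\left(hb^2+2\|W_0\|^2+\frac{12J\Delta}L+16J\mathcal N\right)\le\frac\Delta{2L}+\frac{\mathcal N}2.
$$
Thus $\mathcal N\le\Delta/L$ and $\tau B\mathcal D\le4\Delta/L$.

For an epoch starting at $s$, put $d_s=\max_{s\le t\le s+N}\|W_t-W_s\|$. Summing (8) over epochs gives $\sum_s\mathbb E d_s^2\le25\Delta/L$. By Markov's inequality, a uniformly chosen epoch has $d_s\le\Lambda B$ with probability at least $9/10$.

**Step 4 (small displacement forces small gradients).** Fix an epoch and a layer $\ell$. Let $e$ be a unit matrix along $V_{\ell,s}$, and put $A_t=A(W_{\ell,t})$. During the epoch, Lemmas 1 and 2 give
$$
\langle e,A_tV_{\ell,t}\rangle\ge\|V_{\ell,s}\|-16\Lambda Ld_s/\sigma.
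$$
Also $\|Y(W_{\ell,s+N})-Y(W_{\ell,s})\|\le2\ln R+d_s/B$. Sum the expansion in Lemma 2 over the epoch and use $16\Lambda L\tau/\sigma=1/B$. This yields
$$
\tau\|V_{\ell,s}\|\le2\ln R+\frac{2d_s}B+|\mathcal Z_\ell|+8\Lambda\eta^2N+\frac{\Lambda\tau}{8\sqrt T}, \tag{9}
$$
where $\mathcal Z_\ell=\eta\sum_{s\le t<s+N}\langle e,A_tZ_{\ell,t}\rangle$.

This martingale has increments at most $2\eta\Lambda$, and $\eta^2N\le1/(8\ln(20h))$. By (F2) and a union bound, $\max_\ell|\mathcal Z_\ell|\le\Lambda$ with probability at least $9/10$.

Suppose that this event and $d_s\le\Lambda B$ both hold. Since $\eta^2N\le1$ and $\tau^2\le T$, the right side of (9) is at most $14\Lambda$. Therefore $\|V_{\ell,s}\|<\epsilon/(16\sigma)$ for every layer, and Lemma 1(3) completes the proof. $\blacksquare$

### A.5 Proof of Theorem 3

Set
$$
\eta^2T=\frac1{128\ln(2h)},\qquad \tau=\eta T,\qquad \delta'=\frac\delta{24},\qquad m=\frac{\bar\sigma D}{\tau\delta'},\qquad B=mD.
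$$
Let $t_*$ be the first time a layer has norm greater than $12D$, capped at $T$. Put $y_\ell=(\|W_{\ell,t_*}\|-2B)_+$. Since $v=0$, the conditional mean of $q_{\ell,t}$ is $V_{\ell,t}=V(\nabla_\ell f(W_t))$.

**Step 1 (two pathwise bounds).** In Steps 1 and 2, fix a layer and drop its index. The sequence $\rho_j$ is nondecreasing. If $\rho_{j+1}>\rho_j$, then $\rho_j<B$, so $\|W_j\|\le\rho_j$ and $\rho_{j+1}\le\|W_{j+1}\|\le2\rho_j$. Hence $c_j=1/\rho_j-1/\rho_{j+1}$ always satisfies
$$
c_j\|W_{j+1}\|\le2\ln(\rho_{j+1}/\rho_j),\qquad c_j\|W_{j+1}\|^2\ge\rho_{j+1}-\rho_j.
$$
Summation by parts gives $-\eta\sum_{j<t}q_j=W_t/\rho_t-W_0/\rho_0+\sum_{j<t}c_jW_{j+1}$. Since $\|W_{t_*}\|/\rho_{t_*}\le2+y/B$,
$$
\eta\Big\|\sum_{j<t_*}q_j\Big\|\le3\Lambda+y/B. \tag{10}
$$
Next sum the identity $2\eta\langle q_j,W_j\rangle=(\|W_j\|^2-\|W_{j+1}\|^2)/\rho_j+\eta^2\rho_j$ over $s\le j<t_*$. The terms involving $c_j$ contribute at most $\rho_s-\rho_{t_*}$, while $\eta^2\sum_j\rho_j\le\rho_{t_*}$. Also $\|W_{t_*}\|^2/\rho_{t_*}\ge y^2/B$. Thus
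$$
\eta\sum_{s\le j<t_*}\langle q_j,W_j\rangle+\frac{y^2}{2B}\le\frac12\left(\frac{\|W_s\|^2}{\rho_s}+\rho_s\right). \tag{11}
$$

**Step 2 (the cost of the lower clip).** Put $U=\eta\sum_{j<t_*}\|V_j\|$. We claim that
$$
\mathbb E\left[\eta\sum_{j<t_*}\langle q_j,W_j\rangle+\frac{y^2}{2B}\right]\le\min\left\{b,\ 42b\,\mathbb EU+\frac{10b}h\right\}. \tag{12}
$$
The first bound is (11) with $s=0$.

For the second, let $s$ be the first time the layer's norm exceeds $2b$, capped at $t_*$, and let $\mathcal E=\{\|W_s\|>2b\}$. Steps before $s$ contribute at most $2b\,\mathbb EU$ in expectation. Outside $\mathcal E$ there are no remaining steps and $y=0$. On $\mathcal E$ we have $\|W_s\|\le4b$ and $b\le\rho_s\le4b$, so the right side of (11) is at most $10b$.

On $\mathcal E$ the layer has moved more than $b$ by time $s$, and its drift has norm at most $2bU$. Thus either $U>1/4$, or its stopped martingale part has norm greater than $b/2$. That martingale has increments at most $4b\eta$. Markov's inequality and (F2) give $\Pr(\mathcal E)\le4\,\mathbb EU+1/h$, which proves (12).

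**Step 3 (convexity).** Smoothness and convexity give
$$
\langle\nabla f(X),X-\theta\rangle\ge f(X)-f^*+\|\nabla f(X)\|^2/(2L).
$$
For $t<t_*$, every layer has $\|W_{\ell,t}-\theta_\ell\|\le13D\le\sigma_0/(4L)$. Lemma 1(2) therefore yields
$$
\bar\sigma\sum_\ell\langle V_{\ell,t},W_{\ell,t}-\theta_\ell\rangle\ge f(W_t)-f^*+\frac{\|\nabla f(W_t)\|^2}{4L}. \tag{13}
$$
The last term absorbs the terms involving $U$ in (12), because Lemma 1(1) gives
$$
42b\bar\sigma\|V_{\ell,t}\|\le\frac{\|\nabla_\ell f(W_t)\|^2}{4L}+CLb^2.
$$

Sum (13) over $t<t_*$, divide by $T$, and take expectations. Since $t_*$ is a stopping time, we may replace $V_{\ell,t}$ by $q_{\ell,t}$ in the inner products. Apply (10), (12), and $\sum_\ell\|\theta_\ell\|y_\ell\le D^2+\|y\|^2/4$ to obtain
$$
\mathbb E\frac1T\sum_{t<t_*}(f(W_t)-f^*)+\frac{\bar\sigma\,\mathbb E\|y\|^2}{4B\tau}
\le\frac{\bar\sigma}\tau\left(3\Lambda D+\frac{D^2}B+10b\right)+\min\left\{\frac{\bar\sigma hb}\tau,\ CLhb^2\right\}.
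$$

**Step 4 (conclusion).** The right side equals
$$
\delta'\left[1+3\Lambda m+\frac{10m^2}R+m^2\min\left\{\frac hR,\ \frac{CLD^2h}{\delta'R^2}\right\}\right].
$$
Here $m^2=128\bar\sigma^2D^2\ln(2h)/(T\delta'^2)$. For a large enough constant in the hypothesis on $T$, this expression is at most $3\delta'$ and $m\le1/2$.

Since $\bar\sigma/(4B\tau)=\delta'/(4D^2)$, it follows that $\mathbb E\|y\|^2\le12D^2$. Stopping before $T$ forces $\|y\|\ge11D$, which has probability at most $12/121$. By Markov's inequality, the stopped average gap exceeds $\delta=24\delta'$ with probability at most $1/8$. With probability at least $3/4$ neither event occurs, and convexity gives the claim for the averaged iterate. $\blacksquare$
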